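\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Lifetime of Epidemic Routing in Mean-Field DTNs with Equal Batteries, up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much battery a Delay Tolerant Network (DTN) needs to deliver a long stream of messages by epidemic routing. We use the mean-field model of Eshghi \emph{et al.}, with equal initial batteries and randomly placed initial copies. The traffic is known in advance and has finitely many message types, each requiring some forwarding but less than flooding. A bounded number of messages may be alive at once. We find the least sufficient battery up to an additive constant, and show that threshold policies based on current residual energy attain it. For periodic identical messages and battery $B$, the maximum lifetime is $B/e-\kappa\ln B+O(1)$ messages, where $e$ is the least mean energy per message and $\kappa$ is explicit. If sending costs $s$ and receiving costs $r$, knowledge of the receiver's battery multiplies $\kappa$ by $s^2/(s^2+r^2)$, and further information gains only $O(1)$ messages. The best battery-blind policy falls short of $B/e$ by $\Theta(\sqrt B)$. For non-overlapping messages, the previously proposed myopic policy with quadratic penalties also falls short by $\Omega(\sqrt B)$.
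\end{abstract}

\begin{IEEEkeywords}
DTN, Epidemic Routing, Network Lifetime, Mean-Field Control, Threshold Policies.
\end{IEEEkeywords}

\section{Introduction}

In a Delay Tolerant Network, a message reaches its destination by being copied between mobile nodes that happen to meet. Every copy improves the chance of timely delivery and drains two batteries. Since such networks are deployed to carry many messages on one charge, a designer needs to know how many messages can be delivered, and by which forwarding rule. Counting the total energy does not settle this. Contacts are random, so some nodes run out while others still hold reserves.

Epidemic routing was introduced by Vahdat and Becker~\cite{vahdat}, and Spyropoulos \emph{et al.}~\cite{spray} reduced its cost by limiting the number of copies. Neglia and Zhang~\cite{neglia}, Altman \emph{et al.}~\cite{altman} and Singh \emph{et al.}~\cite{singh} optimize the forwarding of one message against its total energy. Urgaonkar and Neely~\cite{neely} characterize the minimum average energy of a packet stream. Closest to our work, Eshghi \emph{et al.}~\cite{source} track the battery of each node. For one message and a given penalty on the final energies, they prove that optimal policies forward until a threshold time that depends on residual energy. They simulate the repeated use of this solution, which they call Myopic Optimal. They leave open the optimal policy for multiple messages, both successive and overlapping.

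We solve these two problems, up to an additive constant, for the objective of lifetime and for equal initial batteries. No penalty function is assumed: we ask for the least battery with which $M$ given messages can all meet their mandated delivery probabilities. The model and our assumptions on the traffic are given in \S\ref{sec:model}.

Our first result is a lower bound on the battery (\S\ref{sec:results}, Theorem~\ref{thm:lower}). Beyond the sum of the minimum mean energies of the messages, each node needs an explicit reserve of order $\ln M$. This holds even if nodes exchange their entire histories when they meet. Overlap between messages enters the reserve only through the covariances of their energy costs.

Our second result is that this reserve, plus a constant, suffices (Theorem~\ref{thm:upper}). The policy has one threshold per message, which is a clipped affine function of the current battery levels. It does not inspect the other messages in a node's buffer. Together, the theorems give the lifetime under periodic traffic to within $O(1)$ messages (Corollary~\ref{cor:life}).

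Finally, we use this benchmark to assess heuristics (\S\ref{sec:heur}). Policies that ignore battery levels need a reserve of order $\sqrt M$. Myopic Optimal, with successive messages and the quadratic penalty used in~\cite{source}, needs a reserve of at least the same order.

The contrast between square-root and logarithmic losses is familiar from revenue management and online knapsack problems~\cite{gallego,lueker,jasin,bray}. Our policy borrows the idea of spreading an accumulated surplus over the remaining horizon, as in Jasin~\cite{jasin}. Wang and Wang~\cite{wang} show that such re-solving is optimal up to $O(1)$ in dynamic pricing. Those results concern finitely many stocks and exogenous demand. Here there is a continuum of batteries, the demand on each is generated by the other nodes' decisions, and every message carries its own constraint. Our lower bound uses a martingale multiplier, in the spirit of martingale duality~\cite{brown}, built from a decomposition of Gordin's type~\cite{gordin}.

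\section{System Model}\label{sec:model}

\subsection{System Dynamics}

Every node starts with $B$ units of energy. A transfer costs the sender $s$ units and the receiver $r$ units, where $B$ and $1\le r\le s$ are integers. Messages $1,\dots,M$ are released at times $0=t_1<\dots<t_M$. Message $m$ is alive during its \emph{window} $[t_m,t_m+T_m)$, and its copies are kept until the window ends. We assume that for a fixed integer $d$,
\[
t_{m+d}\ge t_m+T_m\qquad(m\le M-d).
\]
Thus at most $d$ messages are alive at once, and $d=1$ means successive messages. At time $t_m$, every node with at least $s+r$ units is independently \emph{seeded} with message $m$ with probability $\Upsilon_m$, and pays $r$ if it is.\footnote{The worked example of seeding in~\cite{source} normalizes $\Upsilon$ by the whole population. The two conventions agree while all nodes have at least $s+r$ units.}

We describe the mean-field regime through a tagged node, using the usual interaction tree (see, e.g.,~\cite{graham}). The node has contacts at the points of a Poisson process of rate $\beta$. Its \emph{history} consists of its seeding coins, its contact times, fresh uniform coins drawn at each contact, and the history of each partner up to the contact. Each partner's history is an independent copy of this construction. The resulting tree is almost surely finite on bounded time intervals, so all policies are defined recursively on one probability space.

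At a contact, a \emph{policy} selects the live messages that a node offers from its buffer, as a measurable function of the time and the two histories. Offers are processed in order of message index. An offer to a node that lacks the message is executed if the sender has $s$ units and the receiver has $r$ units. Otherwise it is \emph{blocked}. We consider three classes:
\begin{enumerate}
\item \emph{General} policies are unrestricted.
\item In \emph{local} policies, the offers do not depend on the current partner's history.
\item In \emph{blind} policies, a node holding $m$ offers it when a fresh coin falls below a prescribed number $u_m(t)$.
\end{enumerate}
The distribution of states in the population is deterministic, so every policy may be designed with knowledge of it. When $d=1$ and a node with $i$ units offers with probability $u_i(t)$, the policy is local, and the forward equations of the tagged node are the state equations of~\cite{source}.

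\subsection{Throughput constraint and objective}

As in~\cite{source}, control messages and the final delivery have negligible cost. Delivering message $m$ with probability $p_m$ amounts to the throughput constraint
\begin{equation}\label{eq:constraint}
\Psi_m:=\int_{t_m}^{t_m+T_m}\Pp(\text{the node holds $m$ and has at least $s$ units at time $t$})\,dt\ \ge\ Q_m,
\end{equation}
where $Q_m=-\ln(1-p_m)/\beta_0$ and $\beta_0$ is the contact rate of the destination. A policy is \emph{feasible} if \eqref{eq:constraint} holds for every $m$.

Let $\ell_m$ solve $\dot\ell=\beta\ell(1-\ell)$ with $\ell(0)=\Upsilon_m$. We assume that the types $(\Upsilon_m,T_m,Q_m)$ belong to a fixed finite set, with $0<\Upsilon_m<1$ and
\begin{equation}\label{eq:nondeg}
\Upsilon_mT_m<Q_m<\int_0^{T_m}\ell_m(t)\,dt .
\end{equation}
That is, the seeds alone are not enough, and flooding is more than enough.

\textbf{Problem.} Given the traffic, find the least $B$ for which a given class contains a feasible policy. For a periodic stream and a given $B$, the \emph{lifetime} is the largest feasible $M$.

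Throughout, $c,C>0$ and the constants in $O(\cdot)$ depend only on $\beta,r,s,d$ and the set of types, unless we say otherwise. They do not depend on $M$ or $B$.

\subsection{The reference run}

By \eqref{eq:nondeg}, there is a unique $\tau_m\in(0,T_m)$ such that
\[
\int_0^{\tau_m}\ell_m(t)\,dt+(T_m-\tau_m)\ell_m(\tau_m)=Q_m .
\]
In the \emph{reference run}, batteries are unlimited and message $m$ is offered exactly while its age is below $\tau_m$. It reaches a fraction $y_m=\ell_m(\tau_m)$ of the nodes. Let $X_m^*$ be the energy that the tagged node spends on $m$ in this run, and put
\[
e_m=\E X_m^*=(s+r)y_m-s\Upsilon_m,\qquad \Gamma_{jm}=\Cov(X_j^*,X_m^*).
\]
Under the policy being studied, let $X_m$ be the energy spent on $m$, and let $R_m$ be the residual energy just before $t_m$. Write
\[
Y_m=X_m-X_m^*,\qquad \eps_m=\E Y_m .
\]
We call $\eps_m$ the \emph{excess} of message $m$.

Let $\F_m$ be generated by the tagged history strictly before $t_m$, and by the whole history if $m>M$. Let $N_m$ be the Poisson number of contacts in window $m$. We will use three facts repeatedly. The variables $X_m$ and $X_m^*$ are $\F_{m+d}$-measurable. Both are at most $r+sN_m$. The family $(X_j^*,N_j)_{j\ge m}$ is independent of $\F_m$. In particular, $\Gamma_{jm}=0$ when $|j-m|\ge d$.

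If each $\eta_j$ is $\F_{j+d}$-measurable and $\E[\eta_j|\F_j]=0$, then each residue class of $j$ modulo $d$ gives a martingale difference sequence. Burkholder's inequality~\cite{burkholder} and Minkowski's inequality then yield
\begin{equation}\label{eq:burk}
\Big\|\sum_j\eta_j\Big\|_p\le C_p\Big(\sum_j\|\eta_j\|_p^2\Big)^{1/2}\qquad(2\le p<\infty).
\end{equation}

\section{Optimal Forwarding Policies}\label{sec:results}

We state the results in \S\ref{sec:statements}, analyze a single message in \S\ref{sec:single}, and prove the theorems in \S\ref{sec:lower} and \S\ref{sec:upper}.

\subsection{The required battery and the structure of the controls}\label{sec:statements}

To treat both classes at once, set $\rho=0$ for local policies and $\rho=r$ for general policies. Define
\[
f_m=\beta y_m(1-y_m),\qquad k_m=\frac{s+r}{T_m-\tau_m},\qquad \chi_m=\frac{(s^2+\rho^2)f_m}{k_m},
\]
and
\begin{equation}\label{eq:Lambda}
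B_0=\sum_{m=1}^Me_m,\qquad \Lambda=\frac12\sum_{j,m=1}^M\frac{\Gamma_{jm}}{\chi_m+\dots+\chi_M}.
\end{equation}
Here $\chi_m$ measures how cheaply the work of spreading message $m$ can be moved between nodes. The reserve $\Lambda$ divides each fluctuation by the total flexibility that remains to correct it.

\begin{Theorem}\label{thm:lower}
Under the assumptions of \S\ref{sec:model}, if there is a feasible local policy ($\rho=0$) or a feasible general policy ($\rho=r$), then $B\ge B_0+\Lambda-C$.
\end{Theorem}

To describe the matching policy, take a constant $h\ge1$ and put
\[
h_m=h+\sum_{j=m}^M\chi_j,\qquad \delta_m=h_m^{-2/5}\qquad(1\le m\le M+1).
\]
Let $b_m=\E R_m$ be the mean battery level at the release of $m$. Let $z_m(i)$ be the point of $[-\delta_m,\delta_m]$ nearest to $(i-b_m)/h_m$.

\begin{Theorem}\label{thm:upper}
Under the assumptions of \S\ref{sec:model}, there are constants $h$ and $C_0$ with the following property. If $B\ge B_0+\Lambda+C_0$, then for suitable numbers $\alpha_m=O(\delta_m^2)$ this policy is feasible: when a node with $i$ units meets a node with $j$ units, it offers a message $m$ that it holds if and only if the age of $m$ is less than
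\begin{equation}\label{eq:policy}
\theta_m(i,j)=\tau_m+\alpha_m+\frac{s\,z_m(i)+\rho\,z_m(j)}{k_m}.
\end{equation}
\end{Theorem}

For $\rho=0$, the threshold depends only on the sender's current energy and is non-decreasing in it. So the structure found in~\cite{source} for one message is optimal, up to $O(1)$ energy units, for arbitrarily long streams with bounded overlap. The numbers $\tau_m+\alpha_m$, $b_m$, $h_m$ and $k_m$ are determined offline and can travel in the message header.

\begin{Corollary}\label{cor:life}
Suppose identical messages satisfying \eqref{eq:nondeg} are released every $\Delta>0$ time units. Let $\sigma^2=\Gamma_{11}+2\sum_{j\ge2}\Gamma_{1j}$. Then $\sigma^2>0$, and as $B\to\infty$ the lifetime of the local class ($\rho=0$) or the general class ($\rho=r$) is
\[
\frac Be-\kappa\ln B+O(1),\qquad
\kappa=\frac{(s+r)\,\sigma^2}{2e\,(s^2+\rho^2)\,\beta y(1-y)(T-\tau)} .
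\]
If $\Delta\ge\tau$, then $\sigma^2=r^2y+(2rs+3s^2)(y-\Upsilon)-2s^2\Upsilon\ln(y/\Upsilon)-e^2$.
\end{Corollary}

For example, take $s=2$, $r=1$, $\beta=2$, $T=\Delta=5$ and $\Upsilon=0.05$, with $Q$ chosen so that $y=0.2$. Then $e=1/2$, and $\kappa\approx1.00$ for local policies while $\kappa\approx0.80$ for general ones.

\subsection{Deviations from the reference run}\label{sec:single}

Fix any policy and one message. We drop the index $m$, write $\F=\F_m$, and let $t\in[0,T]$ be the age of the message. Primes refer to an independent copy of the tagged node, which plays the partner.

Let $H_t$ indicate that the node holds the message, and let $x(t)=\E H_t$. Then $A_t=H_t(1-H_t')$ indicates an opportunity to send. Let $G_t\le A_t$ indicate that a contact at age $t$ would transfer the message to the partner, and let $L_t$ indicate that this transfer would be offered but blocked. The deviation from the reference rule is
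\[
V_t=G_t-A_t\one\{t<\tau\}.
\]
It satisfies $|V_t|\le A_t$, with $V_t\le0$ before $\tau$ and $V_t\ge0$ afterwards. Exchanging the two nodes defines $G_t'$, $L_t'$ and $V_t'$. Stars denote the reference run.

Let $I$ indicate that the node has less than $s+r$ units at the release, and let $q=\E I$. Let $\bar q\ge q$ be the probability that it has less than $s+r$ units at the end of the window. Put
\[
v(t)=\beta\E|V_t|,\qquad J=q+\int_0^T|t-\tau|\,v(t)\,dt .
\]
For any function $0\le\varphi\le C$, splitting the integral according to the distance from $\tau$ gives
\begin{equation}\label{eq:sqrt}
\Big(\int_0^T\varphi\,dt\Big)^2\le C\int_0^T|t-\tau|\,\varphi\,dt .
\end{equation}
In particular, $\int v\le C\sqrt J$.

Given two runs, a \emph{discrepancy} is a seeding or contact of the tagged node at which the runs handle this message differently. The next lemma is proved in the Appendix.

\begin{Lemma}\label{lem:one}
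\emph{(a)} We have
\begin{equation}\label{eq:excess}
\eps=k\Big(\int_0^Tx\,dt-Q\Big)+k\int_0^Twv\,dt+w_0q,
\end{equation}
where $c\le w_0\le C$ and $\exp(-\beta|t-\tau|)\le w(t)/|t-\tau|\le\exp(\beta|t-\tau|)$. If $\Psi\ge Q$, then $x(T)\ge y$, $\eps\ge k\int wv$ and $\eps\ge cJ$.

\emph{(b)} Let $\nu$ count the discrepancies from the reference run, and let $\psi=I+\int_0^T\E[|V_t|+|V'_t|\mid\F]\,dt$. Then
\[
\E[\nu|\F]\le C(\psi+\E\psi),\qquad \E\nu\le C\sqrt J .
\]

\emph{(c)} We have $\int_0^T\E L_t\,dt\le C\bar q$. If the message is offered by a blind rule, the mean number of discrepancies from the run of the same rule with unlimited batteries is at most $C\bar q$. The throughputs of these two runs differ by at most $C\bar q$.

\emph{(d)} There is a positive Lipschitz function $g$, depending only on the type and equal to $r$ on $[\tau,T]$, such that almost surely
\begin{equation}\label{eq:response}
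\E[Y|\F]=-\Upsilon g(0)I+\beta\int_0^T\E[sV_t+g(t)V_t'\mid\F]\,dt+O(J).
\end{equation}
Consequently $\|\E[Y|\F]\|_2\le C\sqrt J$. In the reference run, being seeded raises the conditional mean of $X^*$ by $g(0)$.
\end{Lemma}

Suppose now that energy is priced at $1+P$, where $P$ varies from node to node. The next lemma bounds what a policy can save by moving work to the cheaper nodes.

\begin{Lemma}\label{lem:price}
Suppose $\Psi\ge Q$. Let $P$ be $\F$-measurable, with $\E P=0$ and $|P|\le\delta\le1$. Then, with the value of $\chi$ belonging to the class of the policy,
\begin{align}
\eps+\E[PY]&\ge\eps/2-C\delta^2,\label{eq:crude}\\
\eps+\E[PY]&\ge-\tfrac12\chi\,\E P^2-C\delta(\delta^2+\eps+\bar q).\label{eq:sharp}
\end{align}
\end{Lemma}

\begin{proof}
Lemma~\ref{lem:one}(a),(d) give $|\E[PY]|\le C\delta\sqrt\eps$, which implies \eqref{eq:crude}.

In \eqref{eq:response} we have $|g(t)-r|\le C|t-\tau|$. Exchangeability gives $\E[PV_t']=\E[P'V_t]$. Hence
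\begin{equation}\label{eq:PY}
\E[PY]=\beta\int_0^T\E[(sP+rP')V_t]\,dt+O(\delta\eps).
\end{equation}

For a local policy, the term containing $P'$ is negligible. Indeed, if $U_t$ indicates an offer, then
\[
V_t+L_t=(U_t-H_t\one\{t<\tau\})(1-H'_t),
\]
and the first factor is independent of the partner. Therefore
\[
\E[P'(V_t+L_t)]=\frac{\E[P(1-H_t)]}{1-x(t)}\,\E[V_t+L_t].
\]
The denominator is at least $1-\ell(T)>0$. Since $H_t^*$ is independent of $P$, the numerator equals $\E[P(H_t^*-H_t)]$, which is $O(\delta\sqrt\eps)$ by Lemma~\ref{lem:one}(b). Using $\int v\le C\sqrt\eps$, $\eps\le C$ and Lemma~\ref{lem:one}(c), we obtain $\int\E[P'V_t]\,dt=O(\delta(\eps+\bar q))$.

So for either class we may replace $sP+rP'$ in \eqref{eq:PY} by $\xi=sP+\rho P'$. Write $a^-=\max(-a,0)$. Up to an error $O(\delta(\eps+\bar q))$, the left side of \eqref{eq:sharp} is at least
\[
\beta\int_0^T\E\big[(kw(t)+\sgn(t-\tau)\xi)\,|V_t|\big]dt
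\ \ge\ -\beta\int_0^T\E\big[A_t\,(kw(t)+\sgn(t-\tau)\xi)^-\big]dt .
\]
The negative part is $O(\delta)$, and it vanishes unless $|t-\tau|\le C\delta$. On this interval we make three replacements. Replacing $w(t)$ by $|t-\tau|$ costs $O(\delta^3)$. Replacing $A_t$ by $A_t^*$ costs $O(\delta^2\sqrt\eps)=O(\delta^3+\delta\eps)$. Finally, $A_t^*$ is independent of $\xi$, and replacing $\beta\E A_t^*$ by $f$ costs $O(\delta^3)$. What remains is at least
\[
-f\,\E\int_{-\infty}^\infty(k|u|+\sgn(u)\xi)^-du=-\frac{f}{2k}\E\xi^2=-\frac\chi2\E P^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We first record two facts that are also needed for Theorem~\ref{thm:upper}. Since $c\le\chi_j\le C$, we have $\sum_{j\le m}h_j^{-a}\le C_ah_m^{1-a}$ for $a>1$. Also, if $|l-m|\le d$, then
\begin{equation}\label{eq:weights}
\Big|\frac1{h_l}-\frac1{\chi_m+\dots+\chi_M}\Big|\le\frac{Ch}{(M-m+1)^2}.
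\end{equation}
Thus changing the denominators in \eqref{eq:Lambda} to such values $h_l$ changes $\Lambda$ by $O(h)$.

The proof charges each node a price that reflects how much it spent in the reference run. This price does not depend on the policy.

\noindent\textbf{Step 1: the price.}
Let $\Xi=\sum_j(X_j^*-e_j)$, and write $\Xi=\sum_{l=1}^MD_l$, where
\[
D_l=\sum_jD_{lj},\qquad D_{lj}=\E[X_j^*|\F_{l+1}]-\E[X_j^*|\F_l].
\]
Only the indices $l-d<j\le l$ contribute, so $\|D_l\|_p\le C_p$. Moreover $D_l\ge-C$, because the part of $X_j^*$ spent from $t_l$ onwards is non-negative and has bounded conditional mean given $\F_l$. Orthogonality gives $\Gamma_{jm}=\sum_l\E[D_{lj}D_{lm}]$. By \eqref{eq:weights},
\begin{equation}\label{eq:Lhat}
\widehat\Lambda:=\frac12\sum_{l=1}^M\frac{\E D_l^2}{h_{l+1}}=\Lambda+O(h).
\end{equation}
Conditioning on the node's $l$-th seeding coin gives $\E D_l^2\ge\Upsilon_l(1-\Upsilon_l)g_l(0)^2\ge c$. In particular, $\Lambda=\Theta(\ln M)$ as $M\to\infty$.

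Define a martingale by
\[
P_1=0,\qquad P_{l+1}=P_l+\one\{P_l\ge-\tfrac12\}\,D_l/h_{l+1},
\]
and keep it constant after index $M+1$. For large $h$ we have $P_l\ge-1$ throughout. By \eqref{eq:burk}, $\|P_l\|_p\le C_ph_l^{-1/2}$, and so $\Pp(P_l<-\frac12)\le Ch_l^{-2}$. It follows that
\begin{equation}\label{eq:pricefacts}
\E[P_{M+1}\Xi]\ge2\widehat\Lambda-C,\qquad
\sum_m\chi_m\E P_m^2\le\sum_l\frac{\E D_l^2}{h_{l+1}^2}\sum_{m>l}\chi_m\le2\widehat\Lambda .
\end{equation}
The final energy $B-\sum_mX_m$ is non-negative. Multiplying it by $1+P_{M+1}\ge0$ and taking expectations gives
\begin{equation}\label{eq:dual}
B\ge B_0+\E[P_{M+1}\Xi]+\sum_m\big(\eps_m+\E[P_{M+1}Y_m]\big).
\end{equation}

\noindent\textbf{Step 2: one message.}
Since $Y_m$ is $\F_{m+d}$-measurable, $\E[P_{M+1}Y_m]=\E[P_{m+d}Y_m]$. Obtain $\widehat P_m$ by clipping $P_m$ to $[-\delta_m/2,\delta_m/2]$ and subtracting the mean of the result. Then $|\widehat P_m|\le\delta_m$ and $\E\widehat P_m^2\le\E P_m^2$.

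We have $\|P_m/\delta_m\|_p\le C_ph_m^{-1/10}$ for every $p$, so $\|P_m-\widehat P_m\|_4\le C/h_m$. Also $\|P_{m+d}-P_m\|_4\le C/h_m$. Lemma~\ref{lem:one}(a),(b) give $\Pp(Y_m\ne0)\le C\sqrt{\eps_m}$. By H\"older's inequality,
\[
\big|\E[(P_{m+d}-\widehat P_m)Y_m]\big|\le\frac{C\eps_m^{1/4}}{h_m}
=C(\delta_m\eps_m)^{1/4}(\delta_m^3)^{3/4}\le C(\delta_m\eps_m+\delta_m^3).
\]
Let $K\ge1$, and suppose $h$ is so large that $K\delta_m\le1$. Apply Lemma~\ref{lem:price} to $\widehat P_m$, weighting \eqref{eq:crude} by $K\delta_m$ and \eqref{eq:sharp} by $1-K\delta_m$. This gives
\begin{equation}\label{eq:permessage}
\eps_m+\E[P_{M+1}Y_m]\ge-\tfrac12\chi_m\E P_m^2+(K/2-C)\delta_m\eps_m-C\delta_m\bar q_m-CK\delta_m^3,
\end{equation}
with $C$ independent of $K$ and $h$.

\noindent\textbf{Step 3: summation.}
Energy never increases, so Lemma~\ref{lem:one}(a) gives
\begin{equation}\label{eq:qbar}
\bar q_m\le q_{m+d}\le C\eps_{m+d}\qquad(m\le M-d).
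\end{equation}
Since $\delta_m\le\delta_{m+d}$, we get $\sum\delta_m\bar q_m\le d+C\sum\delta_m\eps_m$. Fix $K$ large enough to absorb this sum in \eqref{eq:permessage}, and then fix $h$. We have $\sum\delta_m^3\le C$. Now \eqref{eq:pricefacts}--\eqref{eq:permessage} give $B\ge B_0+2\widehat\Lambda-\widehat\Lambda-C$, and \eqref{eq:Lhat} completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

In this proof the implicit constants do not depend on $h$ or $C_0$. We choose $h$ large first, and $C_0$ last.

\noindent\textbf{Step 1: choice of the offsets.}
Let $\alpha$ range over the box $|\alpha_m|\le h_m^{-3/4}$. Between releases, the law of the node's energy and buffer under \eqref{eq:policy} solves a finite system of quadratic differential equations. The coefficients are bounded and, as functions of time, depend continuously in $L^1$ on the thresholds. By Gronwall's inequality and induction over the releases, every $b_m$ and $\Psi_m$ is continuous in $\alpha$.

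By Brouwer's theorem, the map that sends $\alpha$ to the projection of $(\alpha_m+Q_m-\Psi_m)_m$ onto the box has a fixed point. We use this $\alpha$ from now on. It satisfies
\begin{equation}\label{eq:brouwer}
\Psi_m<Q_m\ \Rightarrow\ \alpha_m=h_m^{-3/4},\qquad
\Psi_m>Q_m\ \Rightarrow\ \alpha_m=-h_m^{-3/4}.
\end{equation}

\noindent\textbf{Step 2: the induction hypothesis.}
Put
\[
\eta_j=X_j-\E[X_j|\F_j],\quad W_m=\sum_{j<m}\frac{\eta_j}{h_{j+1}},\quad
Z_m=R_m-b_m,\quad \bar Z_m=\sum_{j<m}(\E X_j-X_j).
\]
The last two variables differ only through messages still alive at $t_m$. Hence
\begin{equation}\label{eq:ZZ}
|Z_m-\bar Z_m|\le C\Big(1+\sum_{m-d<j<m}N_j\Big).
\end{equation}
Let $\Omega_m$ be the event that $|W_j|\le h_j^{-9/20}$ and $N_{j-1}\le h_j^{1/10}$ for all $2\le j\le m$. By \eqref{eq:burk}, $\|W_j\|_p\le C_ph_j^{-1/2}$. Markov's inequality with a large $p$ gives $\Pp(\Omega_m^c)\le Ch_m^{-8}$.

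Let $c_1$ be the least value of $e/\chi$ over the types. We prove by induction on $m\le M$ that
\begin{equation}\label{eq:IH}
b_m\ge c_1h_m,\qquad |\bar Z_m|\le2h_m^{11/20}\ \text{ on }\Omega_m .
\end{equation}
For $m=1$ this holds when $C_0$ is large, because $\bar Z_1=0$, $b_1=B$ and $\Lambda\ge-C$. Assume it for the indices $1,\dots,m$. We show that $\Psi_m=Q_m$ and, if $m<M$, that \eqref{eq:IH} holds for $m+1$.

\noindent\textbf{Step 3: message $m$ meets its constraint.}
Write $z=z_m(R_m)$, and drop the index $m$ from the other quantities attached to this message, except $h_m$. Call the node \emph{regular} if $|Z_m|\le h_m^{3/5}$. This event is in $\F_m$. By \eqref{eq:ZZ} and \eqref{eq:IH}, it contains $\Omega_m$ when $h$ is large. A regular node has $z=Z_m/h_m$ and $R_m\ge c_1h_m/2$.

For $j<m$, the hypothesis and the Cauchy--Schwarz inequality give
\[
\E[|\bar Z_{j+1}|;\Omega_{j+1}^c]\le\E[|\bar Z_j|;\Omega_j^c]+2h_j^{11/20}\Pp(\Omega_{j+1}^c)+C\,\Pp(\Omega_{j+1}^c)^{1/2}.
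\]
Summing and using \eqref{eq:ZZ}, we get $\E[|Z_m|;\Omega_m^c]\le C$. Since $\E Z_m=0$, it follows that
\begin{equation}\label{eq:Ez}
|\E z|\le C/h_m\le C\delta^2 .
\end{equation}

During the window the node spends at most $C(1+N)$ units on all messages together. A block requires one party to enter the contact with less than $ds$ units. Hence $\bar q=O(h_m^{-8})$, and $\E[L_t+L'_t|\F]=O(h_m^{-8})$ for a regular node. Apart from blocks, $V_t$ and $V'_t$ vanish unless $|t-\tau|\le C\delta$. Thus $J=O(\delta^2)$. By Lemma~\ref{lem:one}(b), a discrepancy has probability $O(\delta)$, both unconditionally and given $\F$ for a regular node.

Let $\zeta=(sz+\rho z')/k$ and
\[
\widehat V_t=A_t^*\big(\one\{t<\tau+\alpha+\zeta\}-\one\{t<\tau\}\big).
\]
For large $h$, the age $\tau+\alpha+\zeta$ lies in $(0,T)$. It differs from the threshold actually used by at most $C(1+N+N')/h_m$. So $V_t\ne\widehat V_t$ requires a block, or an age within this distance of $\tau+\alpha+\zeta$, or both $|t-\tau|\le C\delta$ and a discrepancy at one of the two nodes. Therefore
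\[
\int_0^T\E[|V_t-\widehat V_t|\mid\F]\,dt\le C\delta^2\quad\text{for a regular node},\qquad
\int_0^T|t-\tau|\,\E|V_t-\widehat V_t|\,dt\le C\delta^3 .
\]
The same bounds hold for $V'_t$, with $\zeta$ replaced by $(sz'+\rho z)/k$.

Now $A_t^*$ is independent of the two histories before the release, and $\beta\E A_t^*=f+O(|t-\tau|)$. Substitute $\widehat V$ into \eqref{eq:response}, and use \eqref{eq:Ez} and $r\rho=\rho^2$. For a regular node we obtain
\begin{equation}\label{eq:drift}
\E[X|\F]=e+(s+r)f\alpha+\chi z+O(\delta^2).
\end{equation}
Averaging gives $\eps=(s+r)f\alpha+O(\delta^2)$. Next substitute $\widehat V$ into \eqref{eq:excess}, and use $\Psi=\int x+O(\bar q)$:
\begin{equation}\label{eq:balance}
k(\Psi-Q)=\eps-\tfrac12kf\,\E(\alpha+\zeta)^2+O(\delta^3)=(s+r)f\alpha+O(\delta^2).
\end{equation}
Recall that $\delta^2=h_m^{-4/5}$. If $|\alpha|=h_m^{-3/4}$ and $h$ is large, then $\Psi-Q$ has the sign of $\alpha$. By \eqref{eq:brouwer}, we must therefore have $\Psi=Q$. Equation \eqref{eq:balance} then yields
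\begin{equation}\label{eq:cost}
\alpha=O(\delta^2),\qquad \eps=\tfrac12\chi\,\E z^2+O(\delta^3).
\end{equation}

\noindent\textbf{Step 4: the batteries stay close together.}
For $j\le m$, equations \eqref{eq:ZZ}, \eqref{eq:drift} and \eqref{eq:cost} show that on $\Omega_j$,
\[
\bar Z_{j+1}=\bar Z_j-\eta_j-\frac{\chi_j}{h_j}\bar Z_j+O(\delta_j^2)
=\frac{h_{j+1}}{h_j}\bar Z_j-\eta_j+O(\delta_j^2).
\]
Dividing by $h_{j+1}$ and summing gives
\begin{equation}\label{eq:track}
\bar Z_j/h_j=-W_j+O(\delta_j^2)\quad\text{on }\Omega_j,\qquad j\le m+1 .
\end{equation}
For large $h$, this proves the second half of \eqref{eq:IH} at $m+1$. We now fix $h$.

\noindent\textbf{Step 5: the reserve pays for the excess.}
Let $W_j^*=\sum_{l<j}(X_l^*-e_l)/h_{l+1}$. For $l\le m$ we have
\[
\eta_l-(X_l^*-e_l)=Y_l-\E[Y_l|\F_l],\qquad \E Y_l^2\le C\,\Pp(Y_l\ne0)^{1/2}\le Ch_l^{-1/5}.
\]
So \eqref{eq:burk} gives $\|W_j-W_j^*\|_2\le Ch_j^{-3/5}$ for $j\le m$. Combining this with \eqref{eq:ZZ}, \eqref{eq:track} and $\|W_j^*\|_2\le Ch_j^{-1/2}$, we get
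\[
\E\,z_j(R_j)^2\le\E(W_j^*)^2+Ch_j^{-11/10}\qquad(j\le m).
\]
Expanding the squares and using \eqref{eq:weights},
\[
\sum_{j=1}^M\chi_j\E(W_j^*)^2+h\,\E(W_{M+1}^*)^2=\sum_{l,l'}\frac{\Gamma_{ll'}}{h_{\min(l,l')+1}}=2\Lambda+O(h).
\]
By \eqref{eq:cost}, $\sum_{j\le m}\eps_j\le\Lambda+Ch$. Therefore
\[
b_{m+1}\ge B-\sum_{j\le m}(e_j+\eps_j)\ge\sum_{j>m}e_j+C_0-Ch\ge c_1h_{m+1}
\]
as soon as $C_0\ge(C+c_1)h$. This completes the induction and the proof.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:life}}

Take $d=\lceil T/\Delta\rceil$. The covariance $\Gamma_{jm}$ depends only on $|j-m|$, so $\Lambda=\frac{\sigma^2}{2\chi}\ln M+O(1)$. We saw after \eqref{eq:Lhat} that $\Lambda=\Theta(\ln M)$, so $\sigma^2>0$. Solving the inequalities of Theorems~\ref{thm:lower} and~\ref{thm:upper} for $M$ gives the lifetime, with $\kappa=\sigma^2/(2\chi e)$.

If $\Delta\ge\tau$, the $X_m^*$ are independent and $\sigma^2=\Var X^*$. A node that obtains the message at age $t<\tau$ sends a Poisson number of copies, with mean $\int_t^\tau\beta(1-\ell)=\ln(y/\ell(t))$. It has obtained the message by age $t$ with probability $\ell(t)$. Integrating, the number of copies sent by the tagged node has mean $y-\Upsilon$ and second moment $3(y-\Upsilon)-2\Upsilon\ln(y/\Upsilon)$. Each copy sent costs $s$, and obtaining the message costs $r$. The formula follows.\hfill$\square$

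\section{Performance Advantage over Heuristics}\label{sec:heur}

Blind policies include the heuristics of~\cite{source} that are static across energy levels.

\begin{Theorem}\label{thm:blind}
Under the assumptions of \S\ref{sec:model}, a feasible blind policy requires $B\ge B_0+c\sqrt M-C$, and one exists if $B\ge B_0+C\sqrt M$.
\end{Theorem}

Now let $d=1$, and penalize a node with $i$ units by $(B-i)^2$. Call a local policy \emph{myopic} if, for every message and given its handling of the earlier ones, its mean penalty at the end of the window is no larger than under any energy-independent threshold that meets the constraint of that message. The Myopic Optimal policy of~\cite{source} with this penalty minimizes over a class containing these thresholds, so it is myopic.

\begin{Theorem}\label{thm:myopic}
Under the assumptions of \S\ref{sec:model} with $d=1$, a feasible myopic policy requires $B\ge B_0+c\sqrt M-C$.
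\end{Theorem}

For periodic identical messages, the best blind lifetime is thus $B/e-\Theta(\sqrt B)$, and a myopic lifetime is $B/e-\Omega(\sqrt B)$. Intuitively, the quadratic penalty compares a node's deficit with the energy already spent. Policy \eqref{eq:policy} compares it with the remaining traffic, and so reacts more strongly as the end approaches. These statements concern large batteries, and do not conflict with the simulations of~\cite{source} at $B=5$.

Both lower bounds rest on the fact that random imbalances must be either corrected or paid for. Note first that for a feasible policy,
\begin{equation}\label{eq:slack}
\eps_m\ge0,\qquad \sum_m\eps_m+\E[\text{final energy}]=B-B_0 .
\end{equation}

\begin{Lemma}\label{lem:disp}
Consider a feasible policy and its last $n$ messages, where either $n=M$ or $d=1$. Then
\[
\sum_{m>M-n}\big\|\E[Y_m|\F_m]\big\|_1\ge c\sqrt n-C(1+B-B_0).
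\]
\end{Lemma}

\begin{proof}
Unmarked sums run over $m>M-n$. Let $\Xi=\sum(X_m^*-e_m)$ and $\phi=\tanh(\Xi/\sqrt n)$. Conditioning on the node's seeding coins gives $\E\Xi^2\ge cn$, while \eqref{eq:burk} gives $\E\Xi^4\le Cn^2$. By the Paley--Zygmund inequality, $\E[\phi\Xi]\ge c\sqrt n$.

The final energy equals $(R_{M-n+1}-\sum e_m)-\Xi-\sum Y_m$. The term in parentheses is independent of $\phi$, and by \eqref{eq:slack} its mean lies in $[0,B-B_0]$. Multiplying by $\phi$ and averaging gives
\[
c\sqrt n\le2(B-B_0)+\sum|\E[\phi Y_m]| .
\]
Define $\phi_m$ like $\phi$, but omit the summands $j$ with $|j-m|<d$. The earlier summands that remain are $\F_m$-measurable, and the later ones are independent of $\F_{m+d}$. Hence $|\E[\phi_mY_m]|\le\|\E[Y_m|\F_m]\|_1$.

As in Step 2 of \S\ref{sec:lower}, H\"older's inequality gives $|\E[(\phi-\phi_m)Y_m]|\le Cn^{-1/2}\eps_m^{1/4}$. By \eqref{eq:slack}, these errors sum to at most $Cn^{1/4}(B-B_0)^{1/4}$. This is at most $\frac c2\sqrt n+C(1+B-B_0)$.
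\end{proof}

\subsection{Proof of Theorem~\ref{thm:blind}}

With unlimited batteries, the energy that a blind rule spends on $m$ is independent of $\F_m$. By Lemma~\ref{lem:one}(c), it differs from $X_m$ by at most $C\bar q_m$ in $L^1$. So $\|\E[Y_m|\F_m]\|_1\le\eps_m+C\bar q_m$. By \eqref{eq:qbar} and \eqref{eq:slack}, these terms sum to at most $C(1+B-B_0)$. Lemma~\ref{lem:disp} with $n=M$ gives the lower bound.

For the upper bound, let $B\ge B_0+K\sqrt M$ with $K\ge1$. Put $n_m=K\sqrt M+M-m$ and $\gamma_m=M/n_m^2$. Then $\gamma_m\le K^{-2}$ and $\sum\gamma_m\le2\sqrt M/K$. Let all nodes use the threshold $\tau_m+K_1\gamma_m$. We choose constants $K_1$, $K_2$ and $K$ in this order, and show inductively that $\Psi_m\ge Q_m$ and $\E[X_m|\F_m]\le e_m+K_2\gamma_m$.

Suppose this holds before $m$, and let $K^2\ge4K_2$. With $\eta_j=X_j-\E[X_j|\F_j]$, the energy at the end of window $m$ is at least
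\[
cn_m-\sum_{j<m}\eta_j-\sum_{m\le j<m+d}X_j .
\]
By \eqref{eq:burk} and Chebyshev's inequality, $\bar q_m\le C\gamma_m$, with $C$ independent of the three constants.

With unlimited batteries, the throughput of a threshold $\theta$ has derivative $(T-\theta)\dot\ell(\theta)$, which is at least $c$ near $\tau$. For large $K$, Lemma~\ref{lem:one}(c) therefore gives $\Psi_m\ge Q_m+(cK_1-C)\gamma_m$. We choose $K_1\ge C/c$.

Finally, $J\le C(1+K_1)\gamma_m$, and $V_t,V_t'\le0$ outside an interval of length $K_1\gamma_m$. Since $g>0$, \eqref{eq:response} gives $\E[Y_m|\F_m]\le C(1+K_1)\gamma_m$. This determines $K_2$ and closes the induction.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:myopic}}

We may assume that $M$ is large and $B-B_0\le\sqrt M$. Call the node \emph{active} for $m$ if $R_m\ge r$. Let $a_m\ge1-q_m$ be the probability of this event, and put
\[
\mu_m=\Pp(r\le R_m<s+2r+sN_m)\le C\sum_{i\ge r}2^{-i}\,\Pp(R_m=i).
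\]
Outside the event defining $\mu_m$, an active node keeps $s+r$ units throughout window $m$ under every rule.

\noindent\textbf{Step 1: few nodes are nearly empty.}
The policy is local and $d=1$. So an active node that lacks $m$ receives it at a deterministic rate, which is at least $\dot x(t)$. By Lemma~\ref{lem:one}(a), the integral of this rate is at least $y_m-\Upsilon_m$. Given $\F_m$, an active node therefore leaves its energy level with probability at least $c$. Hence, for every $m_1\le M$,
\begin{equation}\label{eq:mu}
\sum_{m\le m_1}\mu_m\le C\sum_{i\ge r}2^{-i}\,\Pp(R_{m_1}\le i)\le C .
\end{equation}

\noindent\textbf{Step 2: comparison with a common threshold.}
Inactive nodes never send or receive. Conditionally on being active, the node thus follows the model of \S\ref{sec:single} with contact rate $\beta a_m$ and requirement $Q_m/a_m$. Its contacts with inactive nodes only supply extra randomness.

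Fix $a_0<1$ so close to $1$ that \eqref{eq:nondeg} and Lemma~\ref{lem:one} hold uniformly for these models when $a_m\ge a_0$. The messages with $a_m\ge a_0$ form an initial segment, and we consider one of them. Let $\widetilde X$ be the reference consumption in the conditional model, set to zero for inactive nodes. Its mean given $\F_m$ is $\tilde e\,\one\{R_m\ge r\}$, where $\tilde e=e_m+O(1-a_m)$ by the implicit function theorem. Lemma~\ref{lem:one}(a),(d) give
\begin{equation}\label{eq:active}
\tilde\eps:=\E[X_m-\widetilde X]\ge0,\qquad \big\|\E[X_m-\widetilde X|\F_m]\big\|_2\le C\sqrt{\tilde\eps}.
\end{equation}

Suppose $\mu_m$ is below a small constant, and raise the reference threshold of the conditional model by $C\mu_m$. As in the proof of Theorem~\ref{thm:blind}, Lemma~\ref{lem:one}(c) shows that the resulting threshold meets the constraint. By Lemma~\ref{lem:one}(b), its consumption differs from $\widetilde X$ by $O(\mu_m)$ in $L^1$. Write $S_m=B-R_m\in[0,B]$. Since the policy is myopic,
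\begin{equation}\label{eq:myopia}
\E(S_m+X_m)^2\le\E(S_m+\widetilde X)^2+C(1+B\mu_m).
\end{equation}
If $\mu_m$ is not small, \eqref{eq:myopia} holds simply because $X_m$ has bounded moments.

\noindent\textbf{Step 3: myopic corrections are small.}
We have $\E X_m\ge\E\widetilde X$. Also $\Cov(S_m,\widetilde X)\le0$, since being active is a decreasing function of $S_m$. So \eqref{eq:myopia} implies $\Var S_{m+1}\le\Var S_m+C(1+B\mu_m)$. By \eqref{eq:mu} and $B\le CM$, we get $\Var S_m\le CM$ whenever $a_m\ge a_0$.

For $m>M/2$ we have $\E S_m\ge cM$. Expanding \eqref{eq:myopia} and using \eqref{eq:active},
\[
cM\tilde\eps-C\sqrt{M\tilde\eps}\le\E[S_m(X_m-\widetilde X)]\le C(1+M\mu_m).
\]
Thus $\tilde\eps\le C(1/M+\mu_m)$, and \eqref{eq:active} gives
\begin{equation}\label{eq:small}
\|\E[Y_m|\F_m]\|_1\le C\big(M^{-1/2}+\sqrt{\mu_m}+q_m\big)\qquad(m>M/2).
\end{equation}
This also holds when $a_m<a_0$, because then $q_m>1-a_0$.

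\noindent\textbf{Step 4: conclusion.}
Take $m_1=M-\lceil M^{3/4}\rceil$. The sequence $q_m$ is non-decreasing and $\sum q_m\le C(B-B_0)$. Hence $q_{m_1}\le CM^{-1/4}$, and so $a_{m_1}\ge a_0$. Feasibility gives $\E R_{m_1}\ge cM^{3/4}$. By Chebyshev's inequality, $\Pp(R_{m_1}\le\sqrt M)\le CM^{-1/2}$.

Now \eqref{eq:mu} gives $\sum_{m\le m_1}\mu_m\le CM^{-1/2}$ and $\sum_{m>m_1}\mu_m\le C$. The Cauchy--Schwarz inequality on these two ranges yields $\sum_m\sqrt{\mu_m}\le CM^{3/8}$. Apply Lemma~\ref{lem:disp} with $n=\lfloor\vartheta M\rfloor$ for a fixed $\vartheta<1/2$, and use \eqref{eq:small}:
\[
c\sqrt{\vartheta M}\le C\vartheta\sqrt M+CM^{3/8}+C(1+B-B_0).
\]
Taking $\vartheta$ small proves the theorem.\hfill$\square$

\section{Future Research}

Our results concern the mean-field model, and we have not estimated how large a finite network must be for the logarithmic term to be visible. We assumed equal initial batteries and traffic known in advance. Widely unequal batteries would call for a reference run that already depends on energy. It would also be useful to know what changes when the seeds can be chosen, when scanning consumes energy, or when contact rates differ between nodes. Finally, Theorem~\ref{thm:myopic} treats the quadratic penalty only. We do not know whether some other fixed penalty makes the myopic policy optimal up to a constant.

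\appendix[Proof of Lemma~\ref{lem:one}]

\emph{(a)} We have $x(0)=\Upsilon(1-q)$ and $\dot x=\beta\E G_t$. Thus $\dot x=\beta x(1-x)-v$ before $\tau$, and $\dot x=v$ afterwards. On $[0,\tau]$, the lag $\lambda=\ell-x$ solves
\[
\dot\lambda=\beta(1-\ell-x)\lambda+v,\qquad\lambda(0)=\Upsilon q .
\]
So $\lambda\ge0$, and
\begin{equation}\label{eq:lag}
\int_0^\tau\lambda\,dt=\Upsilon q\,w(0)+\int_0^\tau wv\,dt,\qquad
w(t):=\int_t^\tau\exp\Big(\beta\int_t^u(1-\ell-x)\Big)du .
\end{equation}
Put $w(t)=t-\tau$ for $t\ge\tau$. Since $|1-\ell-x|\le1$, the function $w$ has the stated bounds. Also $\int_\tau^Tx\,dt=(T-\tau)x(T)-\int_\tau^Twv\,dt$. The definition of $\tau$ now gives
\[
(T-\tau)(x(T)-y)=\Big(\int_0^Tx\,dt-Q\Big)+\int_0^Twv\,dt+\Upsilon q\,w(0).
\]
Every copy costs $s+r$, except that a seed costs $r$. Hence $\E X=(s+r)x(T)-sx(0)$, and $\eps=(s+r)(x(T)-y)+s\Upsilon q$. This proves \eqref{eq:excess} with $w_0=\Upsilon(s+kw(0))$. The remaining claims follow from $\int x\ge\Psi$.

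\emph{(b)} Let $\nu_t$ count the discrepancies up to age $t$. A discrepancy at seeding requires $I=1$. A discrepancy at a contact requires an earlier discrepancy at one of the two nodes, or $V_t\ne0$, or $V'_t\ne0$. Therefore
\[
\E[\nu_t|\F]\le C\psi+\beta\int_0^t\big(\E[\nu_u|\F]+\E\nu_u\big)\,du .
\]
Apply Gronwall's inequality first to the expectation of this relation, and then to the relation itself. This gives the first bound. The second follows from \eqref{eq:sqrt}.

\emph{(c)} After a contact with a blocked offer, one of the parties has less than $s+r$ units. The tagged node falls below this level at most once. The mean number of its contacts in the window while already below it is at most $\beta T\bar q$. By exchangeability, $\beta\int\E L_t\,dt\le2(1+\beta T)\bar q$.

For a blind rule, repeat the argument of (b), comparing with the unlimited run of that rule and using $L_t,L'_t$ in place of $V_t,V'_t$. This bounds the mean number of discrepancies by $C\bar q$. The integrands of the two throughputs differ by at most the probability of a discrepancy plus $\bar q$.

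\emph{(d)} Let $\pi_0$ and $\pi_1$ vanish on $[\tau,T]$, put $g=r+\pi_1-\pi_0$, and on $[0,\tau]$ let
\[
\dot\pi_1=-s\beta(1-\ell),\qquad \dot\pi_0=-\beta\ell g .
\]
These are the mean remaining costs in the reference run for a node with and without the message. We have $\dot g=\beta\ell g-s\beta(1-\ell)$ and $g(\tau)=r$. Solving backwards shows that $g$ is positive and Lipschitz.

Consider the energy spent on the message by age $t$, plus $\pi_{H_t}(t)$. This process ends at $X$. Just after seeding, its mean given $\F$ is $\pi_0(0)+\Upsilon g(0)(1-I)$. It jumps by $s$ at a transmission and by $g(t)$ at a reception. So the derivative of its mean given $\F$ is
\[
\beta\,\E[sV_t+gV'_t\mid\F]+\one\{t<\tau\}\,\beta\lambda(t)\,\E[sH_t-g(1-H_t)\mid\F].
\]
In the reference run this derivative vanishes, even given the seeding coin. This shows that $e=\pi_0(0)+\Upsilon g(0)$, and proves the claim about seeding.

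In general, the last term integrates to $O(J)$ by \eqref{eq:lag}. Since $\E[X^*|\F]=e$, we obtain \eqref{eq:response}. Finally, square \eqref{eq:response}, apply \eqref{eq:sqrt} to $\varphi(t)=\E[|V_t|+|V_t'|\mid\F]$, and take expectations. This gives the $L^2$ bound.\hfill$\square$

\end{document}
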